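# MINT: On Reconstructing a Long-Term Trial from Auxiliary Data under Surrogacy and Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Most methods for learning an optimal decision rule (ODR) need a trial that records the outcome of interest. For a long-term outcome, one may have only an experimental sample of size $N_E$ that lacks the outcome and an auxiliary sample of size $N_U$ that lacks the treatment. The samples share $r$ covariates and $s$ intermediate outcomes. We study when they can be turned into the trial that was never completed. We assume surrogacy, comparability, and bounded densities with overlap. The outcome density is bounded away from zero and $\beta$-Hölder in the shared variables, whose own densities are $\alpha$-Hölder in the intermediate outcomes only. Let $\gamma=\max\{r/(2\beta),(r+s)/(2\alpha+2\beta)\}$. We propose a Multiscale ImputatioN of the Trial (MINT), which draws one outcome for each experimental unit. For a finite-valued outcome, the resulting covariate, treatment and outcome records approach a complete trial of size $N_E$ in total variation if $N_U\ge\max(C_0N_E,N_E^{\gamma+\varepsilon})$, for any $\varepsilon>0$ and a suitable constant $C_0$. For a continuous outcome with an infinitely differentiable density, $N_U\ge N_E^{\max(1,\gamma)+\varepsilon}$ suffices. Every method for such trials then keeps its asymptotic guarantees without modification. The exponent $\max(1,\gamma)$ is sharp: below it, even choosing between treating everyone and treating no one is harder than in a complete trial. If the density may be arbitrary in the outcome, the exponent is at least $r/(2\beta)+s/(2\alpha+2\beta)$. We match this bound when $\alpha,\beta\le1$.

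## 1 Introduction

Choosing a treatment from each person's characteristics is a common goal in medicine, education and marketing. The outcome that matters, such as survival, adult earnings or customer retention, is often measured years after the choice.

A trial that records covariates $X$, treatment $A$ and outcome $Y$ supports many methods for finding the optimal decision rule (ODR). An experiment that ends early records only $(X,A,M)$, where $M$ collects intermediate outcomes. Cai, Song and Lu (2021) proposed adding an auxiliary sample of $(X,M,Y)$, such as health records. In their HIV example, early CD4 and CD8 counts play the role of $M$. Their rule, GEAR, replaces $Y$ by a fitted regression within a value search. It needs a correct regression model and its own variance formula. In their simulations, coverage fell as low as 12% when the model was wrong. Other ODR methods likewise need their own two-sample versions.

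This paper asks whether the outcomes can be filled in once, so that the data have the distribution of the complete trial. Then no two-sample version of any method would be needed. The requirement is severe, because $N_E$ records reveal errors of order $N_E^{-1/2}$ in the outcome distribution. A $\beta$-smooth function of $r+s$ variables can be interpolated from $N_U$ points only to accuracy $N_U^{-\beta/(r+s)}$. Pointwise accuracy therefore calls for $N_U\gg N_E^{(r+s)/(2\beta)}$. This is prohibitive with many intermediate outcomes, which is exactly when surrogacy is most credible.

We show that much less is needed. A decision rule does not use $M$, so the imputation has to be right only after averaging over $M$. Assume surrogacy, comparability and the boundedness and smoothness conditions of Section 2.2. The outcome density is $\beta$-smooth in $(X,M)$, and the densities of $(X,M)$ are $\alpha$-smooth in $M$ alone. Define

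$$\gamma=\max\Big\{\frac r{2\beta},\ \frac{r+s}{2(\alpha+\beta)}\Big\},\qquad \bar\gamma=\frac r{2\beta}+\frac s{2(\alpha+\beta)}>\gamma.\tag{1}$$

We make three contributions under these conditions.

First, we propose a Multiscale ImputatioN of the Trial (MINT). For finite-valued outcomes, and for continuous outcomes with infinitely differentiable densities, it reproduces the law of all $N_E$ records $(X,A,Y)$ asymptotically once $N_U\ge N_E^{\max(1,\gamma)+\varepsilon}$. For finite-valued outcomes and $\gamma<1$, a constant multiple of $N_E$ suffices. MINT never looks at the treatment, which may be multivalued, continuous or sequential.

Second, the exponent is optimal. If $N_U=o(N_E^{\max(1,\gamma)})$, no procedure reproduces even a fixed fraction of the trial, and no rule has root-$N_E$ regret uniformly over the model. The simplest treatment decision and the reconstruction of the whole trial thus have the same threshold exponent.

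Third, some regularity in the outcome is necessary. Without it the exponent is at least $\max(1,\bar\gamma)$, and this is attained when $\alpha,\beta\le1$.

Complete-trial ODR methods include value search (Zhang et al., 2012; Kitagawa and Tetenov, 2018), outcome weighted learning (Zhao et al., 2012), dynamic regimes (Murphy, 2003) and nonregular inference (Luedtke and van der Laan, 2016). Two-sample methods build on the surrogate index of Athey et al. (2019). They target the average effect (Chen and Ritzwoller, 2023), a rule (Yang et al., 2024) or the conditional effect (Ma et al., 2026), and they rely on rates for estimated nuisance functions. Huang, Jiang and Yan (2027) obtain minimax regret rates when the outcome is observed on part of the experiment itself.

For a single functional, the root-$n$ threshold $\alpha+\beta>(r+s)/2$ is known when the weight function is $\alpha$-smooth in all coordinates (Robins et al., 2008, 2009; Newey and Robins, 2018). With no smoothness of the design, Holzmann and Meister (2024) obtain the root-$n$ rate when $\beta\ge(r+s)/2$. Our results concern the law of the entire data set and need no smoothness of the design in $X$.

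Our question also belongs to statistical matching (Rubin, 1986; Rässler, 2002). Nearest-neighbor sampling of outcomes has been analyzed for averages and conditional distributions (Portier, Truquet and Yamane, 2023; Pashmchi, Benoit and Kanagawa, 2025). Our criterion is the deficiency of Le Cam (1964), for which smoothness above half the dimension is the familiar condition in regression (Brown and Low, 1996; Brown and Zhang, 1998; Reiß, 2008). We know of no earlier result showing that integrating out the intermediate outcomes lowers this requirement. We use Bernoulli factories (Keane and O'Brien, 1994; Nacu and Peres, 2005). Our use of equal-volume boxes of varying shape comes from sparse grids (Bungartz and Griebel, 2004). The lower bounds adapt the correlated signs of Robins et al. (2009) and the hidden-sign tests of Brown and Zhang (1998).

Section 2 gives the framework, and Section 3 presents MINT and the three theorems. Section 4 draws consequences for decision making, and Section 5 concludes. Proofs are in the appendix.

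## 2 Statistical Framework

### 2.1 Experimental Sample and Auxiliary Sample

Let $X\in[0,1]^r$ and $M\in[0,1]^s$ with $r,s\ge1$. Write $Z=(X,M)$ and $D=r+s$. The treatment $A$ takes values in any standard Borel space, and the long-term outcome $Y$ takes values in $\mathbb Y\subseteq[0,1]$.

The experimental sample consists of $N_E$ independent copies of $(X_E,A_E,M_E)$, with $Y_E$ unobserved. The auxiliary sample consists of $N_U$ independent copies of $(Z_U,Y_U)$. The two samples are independent.

### 2.2 Assumptions

We use the five identifying conditions of Cai, Song and Lu (2021). The first three are stated for a binary treatment with potential outcomes $Y^*(0),Y^*(1)$. They serve only to give the complete trial a causal meaning.

**(A1)** Consistency: $Y_E=Y^*(A_E)$.

**(A2)** No unmeasured confounding: $\{Y^*(0),Y^*(1)\}$ is independent of $A_E$ given $X_E$.

**(A3)** Positivity: $0<\Pr(A_E=1\mid X_E)<1$.

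**(A4)** Comparability: $Y_E$ given $Z_E=z$ and $Y_U$ given $Z_U=z$ have the same law.

**(A5)** Surrogacy: $Y_E$ is independent of $A_E$ given $Z_E$.

Fix $\alpha,\beta>0$ and $L\ge2$. Let $\mathcal H^\beta(L)$ be the functions on a unit cube whose derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $L$, with those of the highest order Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. Let $\lambda$ be the uniform probability measure on $\mathbb Y$.

**(A6)** $Z_U$ has a density $p\ge1/L$, and $p(x,\cdot)\in\mathcal H^\alpha(L)$ for every $x$. The density of $X_E$ is at most $L$. Given $(X_E,A_E)=(x,a)$, $M_E$ has a density $q(\cdot\mid x,a)\in\mathcal H^\alpha(L)$.

**(A7)** Given $Z_U=z$, $Y_U$ has a $\lambda$-density $f(y\mid z)\ge1/L$, and $f(y\mid\cdot)\in\mathcal H^\beta(L)$ for every $y$.

All these densities are unknown. We distinguish three types of outcome.

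**(O1)** $\mathbb Y$ is a fixed finite set with at least two points.

**(O2)** $\mathbb Y=[0,1]$ and $|\partial_y^kf|\le L_k$ for all $k\ge1$, for given constants $L_k\ge1$.

**(O3)** $\mathbb Y=[0,1]$, with no condition in $y$ beyond measurability.

**Remark 2.1.** Under (A6), $p$ and $q$ may depend on $x$ in a completely irregular way. Mixtures preserve smoothness in $m$, so the unrecorded treatments in the auxiliary population may follow any policy.

### 2.3 Complete Trial and Optimal Decision Rule

Let $\mathbb P_n$ be the law of the *complete trial*, that is, of $n$ independent copies of $(X_E,A_E,Y_E)$. By (A4) and (A5), its outcome density given $(x,a)$ is

$$\nu(y\mid x,a)=\int f(y\mid x,m)\,q(m\mid x,a)\,dm.\tag{2}$$

For a binary treatment, a rule $d$ has value $V(d)=\mathbb E\,Y^*(d(X_E))$. Its regret against a class $\mathcal D$ is $\sup_{d'\in\mathcal D}V(d')-V(d)$. Under (A1)–(A3), both are determined by $\mathbb P_1$.

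A *reconstruction of size $n$* is a possibly randomized map from the two samples to $n$ records $(x,a,y)$. Its *error* is the supremum, over the model, of the total variation distance between the law of its output and $\mathbb P_n$.

## 3 Proposed Method

We first approximate $f$ by a function that is accurate after integration over $m$. We then sample from this approximation without estimating it. Throughout, $C$ and $c$ are positive constants that depend only on the model constants, $\varepsilon$, and the integers $\ell$ and $K$ below.

### 3.1 Multiscale Approximation for the Long-Term Outcome

Fix integers $\ell\ge\max(\alpha,\beta)$ and $K\ge2$. A *polynomial* will mean one of degree at most $\ell$ in each coordinate. Put $t=\lfloor N_U^{(1-1/K)/(KDr)}\rfloor$ and

$$h_j=t^{-(KD-sj)},\qquad b_j=t^{-rj},\qquad j=0,\dots,K.\tag{3}$$

At level $j$, partition $[0,1]^D$ into boxes $I\times J$, where $I$ is an $x$-cube of side $h_j$ and $J$ is an $m$-cube of side $b_j$. All boxes have the same volume $v=t^{-KDr}$, and

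$$N_U^{-(1-1/K)}\le v\le CN_U^{-(1-1/K)}.$$

Level $K$ consists of cubes of side $v^{1/D}$. As $j$ decreases, the $x$-cubes are subdivided and the $m$-cubes are merged. Level $0$ has $h_0=v^{1/r}$ and $b_0=1$.

For a box $B$, let $\phi_B$ be the vector of tensor-product Legendre polynomials, orthonormal under the uniform law on $B$. Put $\Sigma_B=\mathbb E\{\phi_B(Z_U)\phi_B(Z_U)^\top\mid Z_U\in B\}$. The population least squares projection at level $j$ is

$$\Pi_jF(z)=\phi_B(z)^\top\Sigma_B^{-1}\,\mathbb E\{\phi_B(Z_U)F(Z_U)\mid Z_U\in B\},\qquad z\in B.\tag{4}$$

We project at level $K$ and then project the remaining residual at levels $K-1,\dots,0$ in turn. This gives the linear operator

$$T=\mathrm{Id}-(\mathrm{Id}-\Pi_0)(\mathrm{Id}-\Pi_1)\cdots(\mathrm{Id}-\Pi_K).\tag{5}$$

**Lemma 3.1.** *Under (A6), $T1=1$ and $\|TF\|_\infty\le C\|F\|_\infty$. If $F\in\mathcal H^\beta(L)$, then $\|TF-F\|_\infty\le Cv^{\beta/D}$. Moreover, for every $x$ and every $g\in\mathcal H^\alpha(L)$,*

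$$\Big|\int(TF-F)(x,m)\,g(m)\,dm\Big|\le C\,v^{\frac1{2\gamma}-\frac{\alpha+\alpha^2}{KD}}.$$

**Remark 3.1.** The part of the residual that oscillates quickly in $m$ is damped by integration against $g$. The part that varies slowly in $m$ is not. However, a box that is wide in $m$ can be narrow in $x$ and still contain data, so the later projections remove that part. The last bound holds at every single $x$, which is why $q$ needs no smoothness in $x$ or $a$.

### 3.2 Implementation Details

**Donor lists.** Split the auxiliary sample into folds $0,\dots,K$ whose sizes differ by at most one. For each level-$j$ box $B$, list in their original order the records of fold $j$ that fall in $B$. We call them *donors*. A request to $B$ returns the next unread donor on its list, so no donor is used twice. If a list runs out, MINT stops and fills the remaining outcomes with a fixed value.

**Exact draws.** We say that a count $W$ has an *exponential tail* if $\Pr(W>u)\le Ce^{-cu}$ for all $u$.

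**Lemma 3.2.** *(i) Given $B_0\ge1$ and $\varrho\in(0,1/2)$, there is an algorithm with the following property. It reads independent copies of any variable $\xi$ with $|\xi|\le B_0$ and $\mathbb E\xi\in[\varrho,1-\varrho]$, and it returns a Bernoulli variable with mean exactly $\mathbb E\xi$. The number of copies read has an exponential tail, with constants depending only on $B_0$ and $\varrho$.*

*(ii) Under (A6), from independent draws of $Z_U$ given $Z_U\in B$, one can generate a matrix $\widehat\Gamma_B$ with entries bounded by $C$ and mean $\Sigma_B^{-1}$. The number of draws has an exponential tail.*

Let $\psi$ be a bounded function of the outcome. Set $\widehat F_{K+1}=0$. For $j=K,\dots,0$, let $B$ be the level-$j$ box containing $z$, request a donor $(Z',Y')$ from $B$, and define

$$\widehat F_j(z)=\widehat F_{j+1}(z)+\phi_B(z)^\top\widehat\Gamma_B\,\phi_B(Z')\,\{\psi(Y')-\widehat F_{j+1}(Z')\}.\tag{6}$$

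The matrix $\widehat\Gamma_B$ and the two recursive calls each use fresh donors. We call $\widehat F_0(z)$ a *draw*. With unlimited lists, a draw is bounded and has mean $TF(z)$, where $F(z)=\mathbb E\{\psi(Y_U)\mid Z_U=z\}$.

**Imputation.** Take the experimental units in turn. For a unit with shared variables $z$, propose $y\sim\lambda$ repeatedly until a proposal is accepted.

- Under (O1), take $\psi=\mathbb I\{\cdot=y\}/\lambda(\{y\})$. Accept with the coin of Lemma 3.2(i), applied to draws divided by $2L$, with $\varrho=1/(4L^2)$.
- Under (O2), let $H=\lceil N_U^{1/(6K)}\rceil$. Let $k_H$ be the kernel of the $L^2(\lambda)$ projection onto piecewise polynomial functions of degree less than $6K$ on $H$ equal intervals. Take $\psi=k_H(y,\cdot)$ and average $H^3$ draws. Accept with probability equal to this average divided by $2L$, truncated to $[0,1]$.

The accepted value is $\widetilde Y_i$. MINT returns the records $(X_{E,i},A_{E,i},\widetilde Y_i)$, $i\le N_E$, whose joint law we denote by $\widetilde{\mathbb P}$. The algorithm uses $\alpha$ and $\beta$ only through the requirement that $\ell$ and $K$ be large enough.

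### 3.3 Theoretical Properties

**Theorem 3.1 (Reconstruction).** *Assume (A4)–(A7). Fix $\varepsilon>0$ and take $K$ sufficiently large. There are constants $C_0,C,c>0$ with the following property. Suppose that either*

- *(O1) holds and $N_U\ge\max(C_0N_E,\,N_E^{\gamma+\varepsilon})$, or*
- *(O2) holds and $N_U\ge N_E^{\max(1,\gamma)+\varepsilon}$.*

*Then, for every distribution in the model and every event $G$,*

$$\big|\widetilde{\mathbb P}(G)-\mathbb P_{N_E}(G)\big|\le CN_U^{-c}\,\mathbb P_{N_E}(G)+C\exp(-N_U^{c}).\tag{7}$$

*In particular, the error of MINT tends to zero as $N_E\to\infty$.*

**Remark 3.2.** Take $r=2$, $s=10$, $\beta=2$ and $\alpha=5$, so that $\gamma=6/7$. For a binary outcome, an auxiliary sample proportional to the experiment suffices. Pointwise accuracy would call for $N_U\gg N_E^3$. Even if the weights were smooth in all twelve coordinates, the product of the two nonparametric estimation rates would be about $N_E^{-0.35}$ at comparable sample sizes. The usual doubly robust rate condition therefore fails in this example.

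The next theorem shows that the exponent cannot be lowered, even for one binary decision.

**Theorem 3.2 (Sharpness).** *Consider the model (A1)–(A7) with (O1) or (O2), and a binary treatment assigned by a fair coin. Let $N_E\to\infty$ and $N_U=o(N_E^{\max(1,\gamma)})$.*

*(i) If $\mathcal D$ contains both constant rules, then the worst-case expected regret of any estimated rule, multiplied by $\sqrt{N_E}$, tends to infinity.*

*(ii) For each fixed $\kappa\in(0,1]$, the error of any reconstruction of size $\lceil\kappa N_E\rceil$ tends to one.*

*Both conclusions hold even if $Z$ is known to be uniform in both samples.*

The last theorem shows that the restriction to (O1) and (O2) is not an artifact of the proof.

**Theorem 3.3 (Unrestricted Outcomes).** *Consider the model (A4)–(A7) with (O3).*

*(i) Let the treatment be a fair coin, $N_E\to\infty$ and $N_U=o(N_E^{\max(1,\bar\gamma)})$. For each fixed $\kappa\in(0,1]$, the error of any reconstruction of size $\lceil\kappa N_E\rceil$ tends to one.*

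*(ii) Let $\alpha,\beta\le1$ and $\varepsilon>0$. There is a $C_0$ such that, if $N_U\ge\max(C_0N_E,N_E^{\bar\gamma+\varepsilon})$, then copying each outcome from one unused donor in a suitable box satisfies (7).*

## 4 Consequences for Optimal Decision Making

The error in (7) is relative, apart from a term smaller than every power of $N_U^{-1}$. It therefore transfers fast risk rates as well as probabilities.

**Corollary 4.1 (Transfer of Guarantees).** *Assume the conditions of Theorem 3.1. Take any procedure for the records $(X,A,Y)$ and any loss in $[0,1]$, which may depend on the true distribution. Let $\mathcal R$ be its risk in the complete trial and $\widetilde{\mathcal R}$ its risk on the output of MINT. Then*

$$|\widetilde{\mathcal R}-\mathcal R|\le CN_U^{-c}\,\mathcal R+C\exp(-N_U^c).$$

To see this, integrate (7) over the level sets of the loss, first averaging over any internal randomization of the procedure.

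A regret bound of polynomial order thus carries over with the same leading constant. This includes fast rates under margin conditions whenever the complete trial satisfies those conditions. Limit laws and the asymptotic coverage of confidence intervals also carry over, with no added variance term for the auxiliary sample.

Since $A$ is arbitrary, the corollary covers multiple treatments and doses. It covers dynamic regimes by taking $X$ to be the covariate history, $A$ the treatment sequence and $M$ the measurements after the last decision, provided (A4)–(A7) hold for these variables. These are the two extensions proposed by Cai, Song and Lu (2021).

For regret, smoothness of the conditional mean is enough.

**Corollary 4.2 (Root-$N_E$ Regret).** *Assume (A1)–(A6), $Y\in[0,1]$ and $\mathbb E(Y_U\mid Z_U=\cdot)\in\mathcal H^\beta(L)$. Let the propensity score be known and lie in $[\pi_0,1-\pi_0]$. Let $\mathcal D$ be a countable class of VC dimension $w\ge1$. If $N_U\ge\max(C_0N_E,N_E^{\gamma+\varepsilon})$, then some rule has expected regret at most $C\pi_0^{-1}\sqrt{w/N_E}$.*

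To prove this, replace each outcome by a Bernoulli variable with mean $1/4+Y/2$. The new outcome satisfies (A7) and (O1), and each value becomes $1/4+V(d)/2$. In a complete trial with outcomes in $[0,1]$, inverse propensity weighted value search has expected regret at most a universal constant times $\pi_0^{-1}\sqrt{w/N_E}$ (Kitagawa and Tetenov, 2018, Theorem 2.1). Corollary 4.1 transfers this bound. By Theorem 3.2(i), the exponent is sharp when $\mathcal D$ contains both constant rules.

## 5 Discussion

Under surrogacy and the stated smoothness conditions, we have found the exponent of the auxiliary sample size at which a short experiment can replace a long-term trial of the same size. Above it, one imputation serves every analysis of $(X,A,Y)$. Below it, even the choice between two constant rules suffers.

Several limitations remain. The constant $C_0$ from our proof is very large, and we report no numerical study. Practical use would need a more economical sampler. The guarantee concerns one imputed data set and does not cover analyses that also use $M$, which can be more efficient. We have not settled the boundary $N_U\asymp N_E^\gamma$ when $\gamma\ge1$, or the exact exponent under (O3) when $\alpha$ or $\beta$ exceeds one.

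## Appendix A: Technical Proofs

We write $n=N_E$ and $N=N_U$.

### A.1 Proof of Lemma 3.1

Put $h=h_K=b_K=v^{1/D}$. Let $\rho_{K+1}=F$ and $\rho_j=(\mathrm{Id}-\Pi_j)\rho_{j+1}$, so that $\rho_0=F-TF$.

**(A.) Uniform bounds.** On a box $B$, the conditional density of $Z_U$ lies between $L^{-2}$ and $L^2$ times the uniform density. The eigenvalues of $\Sigma_B$ therefore lie in $[L^{-2},L^2]$. For every bounded function $G$ and level-$j$ box $B$,

$$\sup_B|\Pi_jG|\le C\,\big\|\mathbb E\{\phi_B(Z_U)G(Z_U)\mid Z_U\in B\}\big\|\le C\sup_B|G|.\tag{8}$$

Hence $T$ is bounded in the supremum norm. Since $\Pi_K$ reproduces polynomials, $T1=1$. On each level-$K$ box, $F$ is within $Ch^\beta$ of its Taylor polynomial. By (8), $\|\rho_j\|_\infty\le Ch^\beta$ for all $j\le K$. This proves every claim except the last.

**(B.) Pairing the residual with a smooth function.** For fixed $x$, let $Q_j$ be the Lebesgue $L^2$ projection in $m$ onto functions that are polynomial on each level-$j$ $m$-cube. The ranges of the $Q_j$ increase with $j$, and the $Q_j$ are uniformly bounded in the supremum norm. Define

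$$\eta_j=\|Q_j\rho_j\|_\infty,\qquad e_j=h^{\alpha+\beta}+\sum_{i=j+1}^K\eta_i\,b_{i-1}^\alpha.$$

Let $J$ be a level-$j$ $m$-cube. Suppose that on every subcube of $J$, of side $b$ say, a function $g$ is within $c_gb^\alpha$ of a polynomial. We claim that, for every $x$,

$$\frac1{|J|}\Big|\int_J\{(\mathrm{Id}-Q_j)\rho_j\}(x,m)\,g(m)\,dm\Big|\le Cc_g\,e_j.\tag{9}$$

For $i>j$, the difference $\rho_i-\rho_j=\sum_{l=j}^{i-1}\Pi_l\rho_{l+1}$ is polynomial in $m$ on each level-$(i-1)$ $m$-cube. It is therefore annihilated by $Q_i-Q_{i-1}$, which gives

$$(\mathrm{Id}-Q_j)\rho_j=\sum_{i=j+1}^K(\mathrm{Id}-Q_{i-1})Q_i\rho_i+(\mathrm{Id}-Q_K)\rho_j.$$

The $i$th summand is bounded by $C\eta_i$ and is orthogonal to polynomials on each $m$-cube of side $b_{i-1}$. The last term is bounded by $Ch^\beta$ and is orthogonal to polynomials on each $m$-cube of side $h$. Subtracting the local polynomial approximation of $g$ in each term proves (9).

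**(C.) A bound for $\eta_j$.** Fix a level-$j$ box $B=I\times J$.

(c1.) For $i\ge j$, the cube $I$ lies in one level-$i$ $x$-cube. Thus $F-\rho_j=\sum_{i\ge j}\Pi_i\rho_{i+1}$ is polynomial in $x\in I$ for each $m$. Expand $F$ in $x$ about a point of $I$. This shows that, on $B$, $\rho_j$ is within $Ch_j^\beta$ of a polynomial in $x$ whose coefficients are bounded functions of $m$. Applying $Q_j$ turns these coefficients into polynomials on $J$. Hence $Q_j\rho_j$ is within $Ch_j^\beta$ of a polynomial on $B$. By (8),

$$\sup_B|\Pi_jQ_j\rho_j-Q_j\rho_j|\le Ch_j^\beta.$$

Since $\Pi_j\rho_j=0$, it follows that

$$\sup_B|Q_j\rho_j|\le Ch_j^\beta+\sup_B|\Pi_j(\mathrm{Id}-Q_j)\rho_j|.$$

(c2.) Each component of $\phi_B$ is a bounded polynomial in $x$ times a bounded polynomial $\varphi(m)$. Also $\Pr(Z_U\in B)\ge|I||J|/L$. By (8), the last supremum is at most $C$ times the largest value of the left side of (9) over $x\in I$ and $g=\varphi\,p(x,\cdot)$.

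Let $m_0\in J$. The function $\varphi\,p(x,m_0)$ is a polynomial. After $J$ is rescaled to the unit cube, $p(x,\cdot)-p(x,m_0)$ belongs to $\mathcal H^\alpha(Cb_j^{\alpha\wedge1})$, and so does its product with $\varphi$. By Taylor's theorem we may take $c_g=Cb_j^{(\alpha\wedge1)-\alpha}$. Therefore

$$\eta_j\le Ch_j^\beta+Cb_j^{(\alpha\wedge1)-\alpha}e_j.\tag{10}$$

**(D.) Solving the recursion.** Put $\Lambda=t^r=v^{-1/(KD)}$, so that $b_j=\Lambda^{-j}$. Put $\delta=v^{1/(2\gamma)}$. The sequence $h_j^\beta b_j^\alpha$ is geometric, so

$$h_j^\beta b_j^\alpha\le\max\{v^{\beta/r},v^{(\alpha+\beta)/D}\}=\delta.$$

For $j\ge1$, the identity $e_{j-1}=e_j+\Lambda^\alpha\eta_jb_j^\alpha$ and (10) give

$$e_{j-1}\le C\{1+\Lambda^{\alpha-j(\alpha\wedge1)}\}\,e_j+C\Lambda^\alpha\delta.$$

The power of $\Lambda$ in braces is at most one when $j\ge\alpha$. For the remaining indices, of which there are fewer than $\alpha$, it is at most $\Lambda^\alpha$. Since $e_K\le\delta$ and $K$ is fixed, $e_0\le C\Lambda^{\alpha+\alpha^2}\delta$.

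Finally, apply (9) and (10) with $j=0$. For $g\in\mathcal H^\alpha(L)$,

$$\Big|\int\rho_0(x,m)g(m)\,dm\Big|\le L\eta_0+Ce_0\le C\Lambda^{\alpha+\alpha^2}\delta.\qquad\square$$

### A.2 Proof of Lemma 3.2

We use Theorem 1 of Nacu and Peres (2005), in the uniform form given in their Section 3. For every $\epsilon>0$, there is an algorithm that turns independent tosses of a coin with unknown probability $\pi\in[0,1/2-\epsilon]$ into one toss with probability exactly $2\pi$. Its number of tosses has an exponential tail, uniformly in $\pi$. We call this operation *doubling*.

We also use the following closure property. Suppose the number of calls to a subroutine has an exponential tail, and each call's cost has an exponential tail conditionally on the past. Then the total cost has an exponential tail. Indeed, a total above $u$ requires either more than $cu$ calls, or a cost above $u$ in the first $\lfloor cu\rfloor$ calls. For small $c$, the second event is exponentially unlikely by Chernoff's bound.

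**(A.) Part (i).** Enlarge $B_0$ to a power $2^k$, and put $\theta=\mathbb E\xi$. From one copy of $\xi$, toss a coin with conditional probability $(B_0-\xi)/(2B_0)$. Its unconditional probability is $(1-\theta/B_0)/2\le1/2-\varrho/(2B_0)$. Double it and exchange heads with tails to obtain probability $\theta/B_0$. Now double $k$ more times. Each of these inputs has probability at most $\theta/2\le(1-\varrho)/2$, and the result has probability $\theta$.

**(B.) Part (ii).** Let $k_0$ be the length of $\phi_B$. Each entry of $\Sigma_B$ has a bounded unbiased estimator from one draw. Products of independent copies give bounded unbiased estimators of $\det\Sigma_B$ and of the adjugate of $\Sigma_B$, using a bounded number of draws.

Put $\varrho=L^{-4k_0}/4$ and $\omega=1-\det\Sigma_B/(2L^{2k_0})$. Then $\omega\in[1/2,1-2\varrho]$, so $\omega/(1-\varrho)\in[\varrho,1-\varrho]$. By part (i), we can toss coins with probability $\omega/(1-\varrho)$.

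Draw $J$ with $\Pr(J=j)=\varrho(1-\varrho)^j$ for $j\ge0$, and toss $J$ such coins. Return $1/\varrho$ if all show heads, and zero otherwise. The mean is

$$\sum_{j\ge0}\omega^j=\frac{2L^{2k_0}}{\det\Sigma_B}.$$

Multiply the result by an independent estimator of the adjugate and divide by $2L^{2k_0}$. The closure property gives the tail bounds in both parts. $\square$

### A.3 Proof of Theorem 3.1

Choose $K$ so that

$$\Big(1-\frac1K\Big)\Big(\frac1{2\gamma}-\frac{\alpha+\alpha^2}{KD}\Big)>\frac1{2(\gamma+\varepsilon)},\qquad\frac1{2K}<\frac\varepsilon{1+\varepsilon}.\tag{11}$$

We may assume $N$ is large, because otherwise (7) holds after enlarging $C$. We may also assume $n\le N$.

**(A.) The ideal run.** Extend each donor list with independent draws from the law of $(Z_U,Y_U)$ given that $Z_U$ is in its box. Given the original list lengths, the extended lists are independent i.i.d. sequences with these laws. They are independent of the experimental sample.

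Run MINT on the extended lists. Conditionally on the past, each request returns a fresh draw from the requested box. Thus the $n$ completed records, together with their request counts, are i.i.d. The actual run agrees with this ideal run unless a list is read beyond its original length.

**(B.) The law of one imputed outcome.** Let $F_j(z)=\mathbb E\widehat F_j(z)$. By (6) and Lemma 3.2(ii),

$$F_j=F_{j+1}+\Pi_j(F-F_{j+1}),$$

so $F_0=TF$. Induction gives $|\widehat F_0|\le C\|\psi\|_\infty$. The number of requests in one draw has an exponential tail.

Let $f^\dagger(y\mid\cdot)=Tf(y\mid\cdot)$. By linearity and $T1=1$, we have $\int f^\dagger\,d\lambda=1$. By Lemma 3.1, $1/(2L)\le f^\dagger\le3L/2$ for large $N$.

(b1.) Under (O1), a proposal $y$ is accepted with probability exactly $f^\dagger(y\mid z)/(2L)$. The imputed outcome has density $\widetilde f=f^\dagger$.

(b2.) Under (O2), the function $\int k_H(y,y')f(y'\mid z)\,dy'$ differs from $f(y\mid z)$ by at most $CH^{-6K}\le C/N$. Since $T$ is bounded, the mean of a draw is $f^\dagger+O(1/N)$. Each draw is bounded by $CH$. By Hoeffding's inequality, the average of $H^3$ draws is truncated with probability at most $2e^{-cH}$. The acceptance probability is therefore $\{f^\dagger+O(1/N)\}/(2L)$. After normalization, $\widetilde f=f^\dagger+O(1/N)$.

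In both cases the number of proposals is geometric, with success probability at least $1/(3L)$.

**(C.) The lists rarely run out.** Put $R=1$ under (O1) and $R=H^3$ under (O2). Let $W$ be the number of requests for one experimental unit, and $W_{jB}$ the number made to the level-$j$ box $B$. By (B.) and the closure property, $W/R$ has an exponential tail. Under (O2), this also uses Jensen's inequality to bound the exponential moment of the average cost of $H^3$ draws.

(c1.) Fix $(j,B)$. Let $w_i(z)$ be the expected number of requests to this list made by $\widehat F_i(z)$. It does not depend on $\psi$. Writing $B_i(z)$ for the level-$i$ box containing $z$, (6) gives $w_{K+1}=0$ and

$$w_i(z)\le w_{i+1}(z)+\mathbb E\{w_{i+1}(Z_U)\mid Z_U\in B_i(z)\}+C\,\mathbb I\{i=j,\ z\in B\}.$$

The integral of the middle term over $z$ is at most $L^2\int w_{i+1}$. Hence $\int w_0\le Cv$.

Given $Z_E=z$, the expected number of draws is at most $CR$. Each draw makes $w_0(z)$ requests to this list in conditional expectation. The density of $Z_E$ is at most $L^2$. Thus $\mathbb EW_{jB}\le C_1Rv$ for a constant $C_1$.

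(c2.) Put $c_1=1/\{4L(K+1)\}$. By Chernoff's bound, a given list has at least $c_1Nv$ donors, except with probability $e^{-cNv}$.

Take $C_0=4C_1/c_1$. Then $N\ge C_0Rn$. Under (O1) this is assumed. Under (O2) it follows for large $N$ from $R\le8N^{1/(2K)}$ and (11).

Let $u=\sqrt{RNv}$, and index the experimental units by $i$. Since $e^x\le1+2x$ on $[0,1]$,

$$\mathbb E\exp\Big\{\sum_{i=1}^n\frac{W_{jB,i}\wedge u}u\Big\}\le\exp\Big(\frac{2nC_1Rv}u\Big)\le\exp\Big(\frac{c_1Nv}{2u}\Big).$$

The truncated demand $\sum_i(W_{jB,i}\wedge u)$ therefore exceeds $c_1Nv$ with probability at most $\exp(-c\sqrt{Nv/R})$. Also

$$\Pr\Big(\max_iW_i>u\Big)\le Cn\exp(-c\sqrt{Nv/R}).$$

There are at most $(K+1)N$ lists, and $Nv/R\ge N^{1/(2K)}/8$. By a union bound, the two runs agree except with probability $C\exp(-N^c)$.

**(D.) The likelihood ratio.** In the ideal run, $(X,A)$ has its true law. The outcome density given $(x,a)$ is

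$$\widetilde\nu(y\mid x,a)=\int\widetilde f(y\mid x,m)\,q(m\mid x,a)\,dm.$$

Let $\delta_N=\sup|\widetilde\nu-\nu|$. Apply Lemma 3.1 with $F=f(y\mid\cdot)$ and $g=q(\cdot\mid x,a)$. Together with (11) and $n\le\min\{N,N^{1/(\gamma+\varepsilon)}\}$, it gives $\sqrt n\,\delta_N\le CN^{-2c_2}$ for some $c_2>0$.

Since $\nu\ge1/L$, the log likelihood ratio of the ideal run to the complete trial is a sum of $n$ i.i.d. terms bounded by $C\delta_N$. Under either law, each term has mean $O(\delta_N^2)$. By Hoeffding's inequality, the sum is at most $2N^{-c_2}$ in absolute value, outside an event of probability at most $2\exp(-cN^{2c_2})$ under both laws. This proves (7) for the ideal run, and (C.) proves it for the actual run. $\square$

### A.4 Proof of Theorem 3.2

Let $X_E$ and $Z_U$ be uniform. Put $\psi(y)=y-\int y\,d\lambda$ and $V_\lambda=\int\psi^2d\lambda>0$. We use

$$f(y\mid z)=1+\psi(y)F(z),\qquad q(m\mid x,a)=1+(2a-1)G(x,m),$$

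where $\int G(x,m)\,dm=0$. Then $Z_E$ is uniform and $\Pr(A_E=1\mid Z_E)=\{1+G(Z_E)\}/2$. Potential outcomes drawn from these kernels independently of $A_E$ satisfy (A1)–(A5). The conditional treatment effect is $2V_\lambda\int F(x,m)G(x,m)\,dm$.

Fix a nonzero smooth function $\varphi$, compactly supported in $(0,1)^D$, with $|\varphi|\le1$ and $\int\varphi(x,m)\,dm=0$ for all $x$. Let $c_0>0$ be a small constant.

We construct priors indexed by $\theta\in[-1,1]$, and a number $\Delta$ with $\sqrt n\,\Delta\to\infty$, having three properties.

- (P1) For each $\theta$, the mixture law of the two samples is within $o(1)$ in total variation of the mixture at $\theta=0$.
- (P2) The average treatment effect divided by $\Delta$ tends to $\theta$ in prior probability.
- (P3) At $\theta=\pm1$, the conditional effect is $\pm\tau_0(x)$, for a nonrandom $\tau_0\ge0$ with $\int\tau_0=\Delta$.

**(A.) The case $\gamma\le1$.** Here $N=o(n)$. Choose $\zeta$ with $n\zeta^2\to\infty$ and $N\zeta^2\to0$. Take $F=\theta\zeta\varphi$, $G=c_0\varphi$ and $\Delta=2V_\lambda c_0\zeta\int\varphi^2$. Only the auxiliary sample depends on $\theta$, and its Kullback–Leibler divergence from $\theta=0$ is $O(N\zeta^2)$. All three properties follow.

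**(B.) The case $\gamma>1$.** Let $h$ be the reciprocal of an integer. Put $b=1$ if $\gamma=r/(2\beta)$, and $b=h$ otherwise. Partition $[0,1]^D$ into $k$ boxes with $x$-side $h$ and $m$-side $b$. With $\zeta=h^\beta b^\alpha$, both choices give $k=\zeta^{-2\gamma}$.

Since $N=o(n^\gamma)$, we can choose $h\to0$ so that $\omega=n\zeta^2\to\infty$ and $\omega^{1+\gamma}N/n^\gamma\to0$. Let $\varphi_B$ be $\varphi$ rescaled to the box $B$, and set

$$F=c_0h^\beta\sum_B\sigma_B\varphi_B,\qquad G=c_0b^\alpha\sum_B\tau_B\varphi_B.$$

The sign pairs $(\sigma_B,\tau_B)$ are independent across boxes, with probabilities $(1+\theta\sigma_B\tau_B)/4$. Because $h\le b$, all model conditions hold for small $c_0$. The average effect is $\Delta k^{-1}\sum_B\sigma_B\tau_B$, where $\Delta=2V_\lambda c_0^2\zeta\int\varphi^2$. This gives (P2) and (P3).

For (P1), condition on all the $Z$'s, whose law does not depend on the parameters. Suppose $B$ contains $n_B$ experimental and $N_B$ auxiliary records. Let $P^E_\pm$ be the density of its treatments given $\tau_B=\pm1$, and $P^U_\pm$ the density of its outcomes given $\sigma_B=\pm1$. Write $\bar P=(P_++P_-)/2$ and $\dot P=(P_+-P_-)/2$. The mixture density in $B$ is

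$$\bar P^U\bar P^E+\theta\,\dot P^U\dot P^E.$$

Its chi-square divergence from the mixture at $\theta=0$ is

$$\theta^2\int\frac{(\dot P^U)^2}{\bar P^U}\int\frac{(\dot P^E)^2}{\bar P^E}\le C\,N_Bh^{2\beta}\,n_Bb^{2\alpha}.$$

Here we used $\dot P^2/\bar P\le(\sqrt{P_+}-\sqrt{P_-})^2$ and the subadditivity of squared Hellinger distance over independent observations.

Kullback–Leibler divergence is at most chi-square divergence, and it adds over boxes. Since $\mathbb E(n_BN_B)=nN/k^2$, the total is at most

$$CnN\zeta^2/k=C\omega^{1+\gamma}N/n^\gamma\to0.$$

Pinsker's inequality gives (P1).

**(C.) Part (i).** By (P3), a rule $d$ has regret $\int(1-d)\tau_0$ at $\theta=1$ and $\int d\,\tau_0$ at $\theta=-1$. These sum to $\Delta$. By (P1), one of the two Bayes regrets of any estimated rule is at least $\{1-o(1)\}\Delta/2$.

**(D.) Part (ii).** Let $n'=\lceil\kappa n\rceil$. In a complete trial of size $n'$, the statistic $S=(2/n')\sum_i(2A_i-1)Y_i$ is unbiased for the average effect and has variance at most $4/n'$. By (P2), $S/\Delta\to\theta$ in probability.

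Fix $J$ distinct values of $\theta$ and disjoint neighborhoods of them. Suppose a reconstruction has error at most $\eta$ along a subsequence. Under the prior $\theta$, its output puts $S/\Delta$ in the neighborhood of $\theta$ with probability at least $1-\eta-o(1)$. By (P1), the same holds under the prior with $\theta=0$. Summing over the $J$ neighborhoods gives $J(1-\eta)\le1$. Since $J$ is arbitrary, the error tends to one. $\square$

### A.5 Proof of Theorem 3.3

**(A.) Part (ii).** Put $v_0=N^{-(1-1/K)}$. Round $v_0^{1/(2\bar\gamma\beta)}$ and $v_0^{1/\{2\bar\gamma(\alpha+\beta)\}}$ up to reciprocals of integers, and call the results $h$ and $b$. Use one partition, into boxes with $x$-side $h$ and $m$-side $b$. Their volume is at least $v_0$. Give each experimental unit the outcome of the next unused donor in its box.

Fix $(x,a,y)$ and a box $I\times J$ with $x\in I$. Write $q=q(\cdot\mid x,a)$ and $q_J=\int_Jq$. Let $\bar p$ be the density of $M_U$ given $Z_U\in I\times J$. In the ideal run, this box contributes

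$$\int_Jf(y\mid x,m)\{q_J\bar p(m)-q(m)\}\,dm+O(q_Jh^\beta)$$

to $\widetilde\nu(y\mid x,a)-\nu(y\mid x,a)$. The term in braces integrates to zero over $J$. By (A6) it oscillates by $O(b^\alpha)$, so it is $O(b^\alpha)$ pointwise. The function $f$ oscillates by $O(b^\beta)$ on $J$. Summing over $J$ gives

$$\sup|\widetilde\nu-\nu|\le C(h^\beta+b^{\alpha+\beta})\le Cv_0^{1/(2\bar\gamma)}.$$

Take $K$ with $(1-1/K)/\bar\gamma>1/(\bar\gamma+\varepsilon)$. Steps (A.), (c2.) and (D.) of Section A.3 now apply, with one request per unit.

**(B.) Part (i).** If $\bar\gamma\le1$, the claim follows from Theorem 3.2, since (O3) contains (O2). Otherwise, choose $\zeta\to0$ with $n\zeta^2\to\infty$ and $N\zeta^{2\bar\gamma}\to0$. Let $h=\zeta^{1/\beta}$, and let $b\asymp\zeta^{1/(\alpha+\beta)}$ be the reciprocal of an integer. Then $Nh^rb^s\to0$.

The idea is that a faithful outcome must come from a donor that is close in both $x$ and $m$, and there are too few such donors.

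(b1.) *The prior.* Let $X_E$ and $Z_U$ be uniform. Take an integer $H\ge\max\{1/h,(n+N)^3\}$. All the random objects below are independent.

- Fix a nonzero smooth $\varphi$, compactly supported in $(0,1)^s$, with $|\varphi|\le1$ and integral zero. Put $\varpi=\int\varphi^2$. Let $g=\sum_J\tau_J\varphi_J$, where $J$ runs over the $m$-cubes of side $b$, $\varphi_J$ is $\varphi$ rescaled to $J$, and the $\tau_J$ are fair signs.
- Divide $[0,1]^r$ into *cells* of side $1/H$. Let $\sigma(x)$ be a fair sign attached to the cell of $x$.
- Divide $[0,1]$ into $H$ equal *bins*, and let $l(y)$ be the bin of $y$. Attach to bin $l$ a fair sign $\eta_l$ and the function $\xi_l(x)=\cos(\Omega_l^\top x/h+\vartheta_l)$. Here $\Omega_l$ is uniform on $[-1,1]^r$ and $\vartheta_l$ is uniform on $[0,2\pi]$.

Let $u(y)=1$ on the left half of each bin and $u(y)=-1$ on the right half. Set

$$q(m\mid x,a)=1+c_0b^\alpha\sigma(x)g(m),$$

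$$f(y\mid x,m)=1+c_0u(y)\{h^\beta\xi_{l(y)}(x)+b^\beta\eta_{l(y)}g(m)\}.$$

For small $c_0$, (A6) and (A7) hold. We have $\mathbb E\xi_l(x)=0$ and $\mathbb E\,\xi_l(x)\xi_l(x')=\mathcal K(x-x')/2$, where

$$\mathcal K(w)=\prod_{k=1}^r\frac{\sin(w_k/h)}{w_k/h}.$$

Note that $\mathcal K(0)=1$, $|\mathcal K|\le1$, and $|\mathcal K(w)|\le1/2$ when $\|w\|_\infty>2h$.

(b2.) *A test that the complete trial passes.* For $n'=\lceil\kappa n\rceil$ records, define

$$S_1=\frac1{n'}\sum_iu(y_i)\,\xi_{l(y_i)}(x_i),\qquad S_2=\frac1{n'}\sum_iu(y_i)\,\eta_{l(y_i)}\,\sigma(x_i).$$

Let $\mathcal G$ be the event that the records occupy distinct cells and distinct bins, and that

$$S_1\ge(1-\varpi/8)\,c_0h^\beta/2,\qquad S_2\ge\tfrac34c_0^2\varpi b^{\alpha+\beta}.$$

This event depends on the parameters. By (2),

$$\nu(y\mid x,a)=1+c_0u(y)\{h^\beta\xi_{l(y)}(x)+c_0\varpi b^{\alpha+\beta}\eta_{l(y)}\sigma(x)\}.$$

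In the complete trial, the covariates and bins are uniform and independent of the parameters. The cells and bins are distinct with probability tending to one. Given such covariates and bins, and averaging over the prior, the summands of each statistic are independent and bounded. Their means are $c_0h^\beta/2$ and $c_0^2\varpi b^{\alpha+\beta}$, respectively. Both means are of order $\zeta\gg n^{-1/2}$, so $\mathcal G$ has probability tending to one.

(b3.) *The posterior given the two samples.* With probability tending to one, the experimental units occupy distinct cells and the donors occupy distinct bins. We work on this event.

Given $\tau=(\tau_J)$, each factor of the likelihood involves its own cell or bin variables, and it has prior mean one. The posterior of $\tau$ therefore equals its prior. Given the data and $\tau$, the variables attached to different cells and bins remain independent.

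If the cell of $x$ contains experimental unit $i$, then

$$\mathbb E\,\sigma(x)=c_0b^\alpha g(M_{E,i}).$$

If bin $l$ contains donor $j$, then

$$\mathbb E\,\xi_l(x)=\tfrac12c_0h^\beta u(Y_{U,j})\,\mathcal K(x-X_{U,j}),\qquad\mathbb E\,\eta_l=c_0b^\beta u(Y_{U,j})\,g(M_{U,j}).$$

The corresponding means are zero for empty cells and bins. Conditioning further on the output of a reconstruction does not change this posterior.

(b4.) *Every reconstruction fails the test.* We may assume that the output occupies distinct cells and distinct bins, since otherwise $\mathcal G$ fails. We classify an output record with covariate $x$ as follows.

- It is *near* if its bin contains a donor $j$ with $\|x-X_{U,j}\|_\infty\le2h$.
- It is *linked* if its bin contains a donor $j$ and its cell contains an experimental unit $i$.
- It is *aligned* if it is linked and $M_{E,i}$ and $M_{U,j}$ lie in the same $m$-cube.

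Let $\pi_1$ and $\pi_2$ be the fractions of near and aligned records. Given the data, the output and $\tau$, each statistic has variance at most $1/n'$. By (b3.),

$$S_1\le\tfrac12c_0h^\beta\{1-(1-\pi_1)/2+o_p(1)\},$$

$$S_2=c_0^2b^{\alpha+\beta}\Big\{\frac1{n'}\sum_{\text{linked}}\pm\,g(M_{E,i})\,g(M_{U,j})+o_p(1)\Big\},$$

where the signs $\pm$ are determined by the data and the output.

The aligned records contribute at most $\pi_2$ inside the last braces. The other linked records contribute $(1/n')\sum_{J\ne J'}c_{JJ'}\tau_J\tau_{J'}$, with coefficients that do not depend on $\tau$. Distinct records are linked to distinct experimental units. Hence $\sum_{J'}|c_{JJ'}|\le n_J$, where $n_J$ counts the experimental units with $M_E\in J$. Over $\tau$, this contribution has mean zero and variance at most $2\sum_Jn_J^2/n'^2$. The expectation of that bound is $O(1/n+b^s)$, so the contribution is $o_p(1)$.

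On $\mathcal G$, we therefore have $1-\pi_1\le\varpi/4+o_p(1)$ and $\pi_2\ge3\varpi/4-o_p(1)$. At least a fraction $\varpi/2-o_p(1)$ of the records must be both near and aligned.

Each such record gives a distinct pair $(i,j)$ with $\|X_{E,i}-X_{U,j}\|_\infty\le3h$ and with $M_{E,i}$ and $M_{U,j}$ in the same $m$-cube. The expected number of such pairs in the two samples is at most

$$nN(6h)^rb^s=o(n).$$

By Markov's inequality, $\mathcal G$ has probability tending to zero under the reconstruction. Together with (b2.), this shows that the prior average of the total variation distance tends to one. $\square$
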